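# Bayes-Optimal Weisfeiler-Lehman Graph Neural Networks for Link Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Weisfeiler-Lehman (WL) tests for link prediction are usually compared by the links they can tell apart. Because the target link is hidden from the test, its score can also be read as the conditional probability of that link given the rest of the graph. We ask for which random graph models this reading is exact, so that the test supports a Bayes-optimal predictor.

For 1-WL predictors of any finite depth on featureless graphs, we give a complete answer. The models are the joint-degree models extended by exactly two exceptional terms, one involving triangles and one involving 4-cycles. Hence every such predictor whose outputs are the conditionals of a joint distribution has depth at most four. These predictors can nevertheless give any weight to triangles in regular graphs, without being able to count common neighbors.

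Among exponential random graph models with finitely many connected motifs, we also classify those of plain 2-WL, local 2-WL and three labeling tricks. Plain 2-WL adds no model to 1-WL, and distance labeling adds none to 0/1 labeling. Giving the two target nodes different labels adds infinitely many independent ones.

## 1 Introduction

Link prediction asks whether two nodes are adjacent, given the rest of a graph. Graph autoencoders (Kipf & Welling, 2016) answer it from two node representations, and are therefore bounded by the 1-WL test. Labeling tricks (Zhang & Chen, 2018; Zhang et al., 2021) mark the two target nodes before message passing. Hu et al. (2022) instead pass messages between node pairs, and compare four two-dimensional tests with 1-WL by their link discriminating power. They also treat the 0/1 labeling trick, and leave distance-based labeling for future work.

All theorems of Hu et al. assume that the status of the target link is hidden. Under this assumption, each distribution on graphs prescribes one correct score for the link, namely its conditional log-odds. This suggests a question: **for which distributions can a given test compute the correct score?**

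Discriminating power does not settle this question, because conditional log-odds satisfy strong consistency constraints. If two links are inserted one after the other, the sum of their scores cannot depend on the order. We show that few WL scores meet these constraints.

1. For 1-WL of arbitrary finite depth, with an arbitrary decoder, we find all distributions (Theorem 3.1). Their scores have depth at most four.
2. Among models with finitely many connected motifs, we find all those of plain and local 2-WL (Theorem 3.3), and of ordered, 0/1 and distance labeling (Theorems 4.1 and 4.2).
3. We determine every inclusion between these families and those of the two Folklore tests (Table 1). We do not classify the Folklore families themselves.

## 2 Link prediction as conditional probability

Graphs are finite, simple and undirected, and have no node features. We write $d_v$ for the degree of $v$, $N(v)$ for its neighborhood, $A$ for the adjacency matrix and $D$ for the diagonal degree matrix. A *query* is a triple $(G,p,q)$ in which $p$ and $q$ are distinct nonadjacent nodes of $G$. A *score* is a real function on queries.

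### 2.1 Energies and coherent scores

Any family of positive distributions, one on the graphs with node set $[n]$ for each $n$, can be written as $\Pr_n(G)\propto e^{H(G)}$ with $H=0$ on edgeless graphs. We call $H$ the *energy*. The log-odds of the link $pq$, given all other pairs, is
$$\partial H(G,p,q)=H(G+pq)-H(G).$$
This is the unique Bayes-optimal score for the cross-entropy loss.

**Definition 2.1.** (Coherent score) A score $s$ is *coherent* if $s=\partial H$ for some energy $H$.

Let $\operatorname{sub}(F,G)$ count the subgraphs of $G$ isomorphic to $F$, and let $\hom(F,G)$ count the homomorphisms from $F$ to $G$. A *motif model* is a finite linear combination of functions $\operatorname{sub}(F,\cdot)$, where each $F$ is connected and has an edge. We use the standard identity (Lovász, 2012)
$$\hom(F,\cdot)=|\mathrm{Aut}F|\,\operatorname{sub}(F,\cdot)+\text{counts of connected graphs with fewer nodes}.\tag{1}$$
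It shows that the functions $\hom(F,\cdot)$ form a second basis of the motif models.

**Definition 2.2.** (Optimal test) A test $\mathscr A$ is *optimal* for $H$ if $\partial H$ agrees on any two queries that $\mathscr A$ cannot distinguish. We write $\mathcal M(\mathscr A)$ for the vector space of motif models for which $\mathscr A$ is optimal.

### 2.2 The tests

The 1-WL test starts from a constant color. In each round it refines the color of each node by the multiset of colors of its neighbors. A score has *depth at most $r$* if it is a function of the round-$r$ colors of $p$ and $q$, the same function for all graphs. Two queries $(G,p,q)$ and $(G',p',q')$ are 1-WL-indistinguishable if, in every round, $p$ has the color of $p'$ and $q$ has the color of $q'$.

We consider three labeled versions of 1-WL, which differ in their initial colors.

- **0/1 labeling** gives $p$ and $q$ one shared special label.
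- **Distance labeling** also gives every other node $v$ the unordered pair of its distances to $p$ and $q$. This is the double-radius labeling of SEAL (Zhang & Chen, 2018). Our proofs hold whether or not each distance is measured with the other target deleted.
- **Ordered labeling** gives $p$ and $q$ two different special labels.

The tests of Hu et al. (2022) color ordered pairs. The initial color records whether the two nodes are equal, adjacent or neither. Plain 2-WL refines $c(p,q)$ by the two multisets $\{\!\{c(p,u)\}\!\}_u$ and $\{\!\{c(u,q)\}\!\}_u$. Its local version 2-WL$_L$ keeps only those pairs that are edges. The Folklore test 2-FWL uses the single multiset $\{\!\{(c(p,u),c(u,q))\}\!\}_u$, and 2-FWL$_L$ restricts it to $u\in N(p)\cup N(q)$.

Hu et al. prove that 2-WL$_L$ distinguishes exactly the same queries as 1-WL, and that the other three tests distinguish strictly more.

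## 3 The models of 1-WL and 2-WL

### 3.1 Coherent 1-WL scores have depth at most four

A homomorphism is *locally injective* if it is injective on the neighborhood of every node. For a tree $F$, let $L_F(G)$ be the number of locally injective homomorphisms $F\to G$, divided by $|\mathrm{Aut}F|$.

Let $P_k$ be the path with $k$ edges, so that $L_{P_k}$ counts non-backtracking walks of length $k$ up to reversal. Let $Y$ be $P_4$ with a leaf added at its middle node. Let $T$, $C$ and $W$ count triangles, 4-cycles and triangles with one pendant edge, as subgraphs. Define
$$H_3=L_{P_4}-T,\qquad H_4=L_{P_5}+L_Y-C-W-2T.$$

**Theorem 3.1.** *A score is coherent and of finite depth if and only if it equals $\partial H$ for*
$$H(G)=\sum_{uv\in E(G)}g(d_u,d_v)+\alpha H_3(G)+\beta H_4(G),\tag{2}$$
*where $g$ is an arbitrary symmetric function and $\alpha,\beta\in\mathbb R$. Every such score has depth at most four.*

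The first term of (2) depends only on the joint degree matrix. The other two are less expected, since 1-WL can compute neither $H_3$ nor $H_4$.

To see why it can compute $\partial H_3$, insert the link $pq$. Each common neighbor $c$ creates one triangle. It also creates one walk $q,p,c,q,p$ that crosses the new link twice. Neither count is visible to 1-WL, but the two cancel. Appendix A shows that such a cancellation is possible for cycle lengths three and four, and for no others.

**Corollary 3.2.** *Condition the distribution of a coherent finite-depth score on the graph being $d$-regular. The result is proportional to $\exp(\theta_3T+\theta_4C)$ for some $\theta_3,\theta_4\in\mathbb R$, and every such pair occurs.*

*Proof.* On $d$-regular graphs with $n$ nodes, the first term of (2) and all the $L_F$ are constant, and $W=3(d-2)T$. Hence $\theta_3=-\alpha-(3d-4)\beta$ and $\theta_4=-\beta$. ∎

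Thus a Gibbs sampler driven by a 1-WL predictor can favor regular graphs with many triangles, although 1-WL gives all $d$-regular graphs the same colors. No amount of depth provides a further parameter for 5-cycles.

The assumption of finite depth is needed. If $H$ is the number of nodes minus the number of acyclic components, then $\partial H$ is 1 when $p$ or $q$ lies in an acyclic component, and 0 otherwise. This is determined by the full sequence of 1-WL colors, but by no fixed round.

### 3.2 Plain 2-WL has the same motif models as 1-WL

For motif models, no assumption on depth is necessary.

**Theorem 3.3.** *We have $\mathcal M(\text{1-WL})=\mathcal M(\text{2-WL}_L)=\mathcal M(\text{2-WL})$. This space consists of the energies (2) in which $g$ is a polynomial.*

The proof is in Appendix B. It uses disjoint unions to remove the advantage of global aggregation, and covers of large girth to bound the depth.

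## 4 The models of labeling tricks and Folklore tests

### 4.1 Distance labeling has the same motif models as 0/1 labeling

A *sun* is a cycle with any number of leaves attached to its nodes, possibly none. A *two-hub graph* is a connected graph with two nodes that together meet every edge. The *diamond* is $K_4$ minus an edge.

**Theorem 4.1.** *The space $\mathcal M(\text{ordered})$ is spanned by the functions $\hom(F,\cdot)$, where $F$ is a tree, a sun, a two-hub graph or $K_4$.*

**Theorem 4.2.** *We have $\mathcal M(\text{0/1})=\mathcal M(\text{distance})$. This space is spanned by*

- *the functions $\hom(F,\cdot)$, where $F$ is a tree, the diamond or $K_4$;*
- *the signless Laplacian moments $\operatorname{tr}(D+A)^k$ for $k\ge3$.*

Both proofs are in Appendix C. The signless Laplacian appears because inserting $pq$ changes $D+A$ by $bb^\top$, where $b$ is the 0/1 label vector itself.

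For $k\ge4$, the expansion of $\operatorname{tr}(D+A)^k$ contains both the $k$-cycle and $k$-node suns with leaves. So distance labeling is not optimal for the $k$-cycle count for any $k\ge4$. Ordered labeling is optimal for the 4-cycle count and for every $\operatorname{tr}A^k$.

The failure already occurs on seven nodes. Take two disjoint triangles with one target in each, and a 6-cycle with antipodal targets. Add to each graph a node adjacent to all others. Distance labeling cannot distinguish the two queries, yet the target link closes four 4-cycles in the first and six in the second.

### 4.2 Folklore tests and labeling tricks have incomparable models

**Theorem 4.3.**

1. *Let $F$ be a triangle with a pendant path of two edges. Then 2-FWL$_L$ is optimal for $\hom(F,\cdot)$, and none of the three labeled tests is.*
2. *2-FWL is optimal for $\sum_v(A^3\mathbf 1)_v^4$, and 2-FWL$_L$ is not.*
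3. *2-FWL is not optimal for $\hom(K_4,\cdot)$. It is also not optimal for $\hom(F,\cdot)$ for some tree $F$.*

The proof is in Appendix D. The last statement contrasts with Theorem 3.1. There, 1-WL computes the conditionals of an energy that it cannot evaluate. Here, 1-WL evaluates the energy, but even 2-FWL cannot compute its conditionals. Table 1 collects the results.

| | 0/1, distance | ordered | 2-FWL$_L$ | 2-FWL |
|---|:-:|:-:|:-:|:-:|
| 1-WL, 2-WL$_L$, 2-WL | $\subsetneq$ | $\subsetneq$ | $\subsetneq$ | $\subsetneq$ |
| 0/1, distance | $=$ | $\subsetneq$ | – | – |
| ordered | | $=$ | – | – |
| 2-FWL$_L$ | | | $=$ | $\subsetneq$ |

*Table 1: Inclusions between the spaces $\mathcal M(\mathscr A)$. Tests listed together have equal spaces, and a dash means that neither space contains the other.*

## 5 Related Work

The closest work is that of Hu et al. (2022), whose tests and masking assumption we adopt. Lachi et al. (2025) extend the comparison by discriminating power to more link architectures. Wang et al. (2023) give examples in which a shared label for the targets loses information, and Huang et al. (2023) use two distinct identifiers to count cycles. Zhang et al. (2023) separate local from global 2-FWL on graphs. Lanzinger & Barceló (2024) determine which motif parameters $k$-WL can evaluate, and Kunisky & Sawczuk (2026) study how WL equivalence behaves under graph operations. These results concern distinguishing inputs or evaluating $H$. As Section 4.2 shows, evaluating $H$ and computing $\partial H$ are separate problems.

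Compatibility of conditional distributions is a classical subject (Besag, 1974). Frank & Strauss (1986) show that homogeneous graph models in which disjoint links are conditionally independent are generated by stars and triangles. Theorem 3.1 is an analogue with message passing in place of the Markov property, and its first step is the Möbius inversion used in that literature. Joint-degree models appear in Mahadevan et al. (2006). Chung et al. (2024) prove statistical guarantees for GNN link prediction on graphons, where links are independent given latent variables. We know of no earlier classification of the distributions whose conditionals a WL test can compute.

We also borrow two standard tools. One is the correspondence between 1-WL colors and universal covers (Angluin, 1980; Krebs & Verbitsky, 2015). The other is the use of twists and parity gadgets, due to Cai et al. (1992).

## 6 Conclusions

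Requiring link scores to be the conditionals of a distribution restricts WL predictors severely. Finite-depth 1-WL is left with joint-degree models and two exceptional terms. On motif models, plain 2-WL is no better than 1-WL, and distance labels are no better than 0/1 labels. Our results concern exact optimality on featureless graphs. Node features, approximate optimality and an explicit basis for the two Folklore tests remain open.

## A Proof of Theorem 3.1

The *depth-$r$ unfolding* of $G$ at $v$ is the rooted tree of non-backtracking walks from $v$ of length at most $r$. Two nodes have the same round-$r$ color if and only if their depth-$r$ unfoldings are isomorphic (Angluin, 1980; Krebs & Verbitsky, 2015). Let $U_r(G,p,q)$ be the tree obtained from the unfoldings of $G$ at $p$ and at $q$ by joining their roots with a *central edge*.

A homomorphism *uses an edge $j$ times* if it sends $j$ edges to it. For a tree $F$, let $L^1_F(G,p,q)$ be the contribution to $L_F(G+pq)$ of the maps that use $pq$ exactly once.

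**Lemma A.1.** *If $F$ has diameter at most $r+1$, then $L_F^1(G,p,q)$ is the number of copies of $F$ in $U_r(G,p,q)$ that contain the central edge. In particular, $L^1_F$ has depth at most $r$.*

*Proof.* Delete from $F$ the edge sent to $pq$. This leaves two rooted trees of depth at most $r$, mapped locally injectively into $G$ with roots at $p$ and $q$. Such maps correspond bijectively to root-preserving embeddings into the two unfoldings. The deleted edge imposes no further condition, because $p$ and $q$ are nonadjacent in $G$. ∎

### A.1 The energies (2) have scores of depth at most four

Degrees below are taken in $G$. Inserting $pq$ changes the first term of (2) by
$$g(d_p+1,d_q+1)+\sum_{v\in\{p,q\}}\ \sum_{u\in N(v)}\big(g(d_v+1,d_u)-g(d_v,d_u)\big),$$
which has depth at most two.

Let $I=N(p)\cap N(q)$. Let $t_v$ be the number of triangles of $G$ at $v$, and let $\pi$ be the number of paths of length three from $p$ to $q$. Then
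$$\partial T=|I|,\qquad \partial C=\pi,\qquad \partial W=t_p+t_q+|I|(d_p+d_q-2)+\sum_{c\in I}(d_c-2).$$
The last formula follows from $W=\sum_{xyz}(d_x+d_y+d_z-6)$, where the sum is over triangles.

Put $M_F=\partial L_F-L_F^1$. This counts the maps that use $pq$ at least twice. Between consecutive uses of $pq$, a non-backtracking walk needs at least two edges to reach the other target, or at least three to return to the same one. The possibilities, up to automorphisms of $F$, are therefore as follows.

- For $P_4$, the walk is $q,p,c,q,p$ with $c\in I$. So $M_{P_4}=|I|$.
- For $Y$, its long path is mapped in the same way, and the extra leaf goes to a third neighbor of $c$. So $M_Y=\sum_{c\in I}(d_c-2)$.
- For $P_5$, the walks that use $pq$ first and last are $q,p,x,y,q,p$, or $q,p,x,y,p,q$, or $p,q,x,y,q,p$. They contribute $\pi+t_p+t_q$. The others are $q,p,c,q,p,x$ and $p,q,c,p,q,x$, which contribute $|I|(d_p+d_q)$.

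Thus $M_{P_4}=\partial T$ and $M_{P_5}+M_Y=\partial C+\partial W+2\,\partial T$. It follows that
$$\partial H_3=L^1_{P_4},\qquad \partial H_4=L^1_{P_5}+L^1_Y.$$
Both have depth at most four by Lemma A.1.

### A.2 There are no other coherent scores

Let $s=\partial H$ have depth at most $r$.

**Step 1: expansion in trees.** The value $H(G)$ is the sum of the scores obtained by inserting the edges of $G$ one at a time. Hence $H$ is invariant under isomorphism and additive over components. For a graph $K$ without isolated nodes, set
$$a_K=\sum_{S\subseteq E(K)}(-1)^{|E(K)\setminus S|}H\big((V(K),S)\big).$$
Additivity gives $a_K=0$ for disconnected $K$. Möbius inversion then gives $H(G)=\sum_{K\subseteq G}a_K$, summed over connected subgraphs with at least one edge.

Suppose that a tree $F$ has diameter at least $r+2$, and let $e,f$ be the end edges of a longest path. Then $a_F$ is an alternating sum of scores of $e$ in subgraphs of $F-e$. These scores do not depend on the presence of $f$, so $a_F=0$.

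Write $U=U_r(G,p,q)$, with central edge $e$. The two roots in $U-e$ have the same round-$r$ colors as $p$ and $q$ in $G$. Hence $s(G,p,q)=H(U)-H(U-e)$, and Lemma A.1 gives
$$s=\sum_{\text{trees }F}a_F\,L_F^1.\tag{3}$$
Only finitely many terms are nonzero on each query, since the trees involved have bounded diameter and degree.

**Step 2: a balance condition.** A *fold onto* a connected graph $K$ is a locally injective homomorphism $F\to K$ that uses every edge of $K$. Here $F$ ranges over the trees with $a_F\neq0$, one from each isomorphism class. The fold has weight $a_F/|\mathrm{Aut}F|$. Let $\mu(K,e)$ be the total weight of the folds that use $e$ exactly once, and let $\nu(K,e)$ be the total weight of the remaining folds.

Grouping the maps in (3) by their image gives
$$\sum_{K\subseteq G+pq,\ pq\in E(K)}a_K=\sum_{K\subseteq G+pq,\ pq\in E(K)}\mu(K,pq)$$
for every query. By induction on the number of edges, $\mu(K,e)=a_K$ for all connected $K$ and all edges $e$ of $K$. The total weight of all folds does not depend on $e$, so
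$$\nu(K,e)=\nu(K,f)\qquad\text{for all edges }e,f\text{ of }K.\tag{4}$$

If all trees have coefficient zero, then $s=0$. Otherwise, let $\ell$ be the largest diameter of a tree with nonzero coefficient. We apply (4) to graphs with exactly one cycle. In such a graph, **a non-backtracking walk that repeats an edge traverses every edge of the cycle**, since a non-backtracking walk in a forest is a path.

**Step 3: if $\ell\ge4$, the only tree of diameter $\ell$ with nonzero coefficient is $P_\ell$.** Suppose that $F_0$ is another, with longest path $v_0,\dots,v_\ell$. Delete the leaves $v_0,v_\ell$ and add the edge $e=v_1v_{\ell-1}$. The resulting graph $K$ has one cycle, of length $\ell-1\ge3$. It also has an edge $f$ outside that cycle.

A fold that uses $f$ twice contains a path of length at least $(\ell-1)+2>\ell$. There is no such fold, so $\nu(K,f)=0$.

Now consider a fold $F\to K$ that uses $e$ at least twice. A path of $F$ that begins and ends with edges sent to $e$ has length at least $\ell$, and hence exactly $\ell$. Up to reversal, it is a path $u_0,\dots,u_\ell$ with image $v_{\ell-1},v_1,v_2,\dots,v_{\ell-1},v_1$. Its ends are leaves of $F$, by the choice of $\ell$.

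At each inner node $u_i$, this path already occupies both cycle edges at $v_i$. The remaining branches at $u_i$ therefore embed into the tree attached to the cycle at $v_i$. These embeddings are onto, because a fold uses every edge. Hence $F\cong F_0$.

At least one such fold exists, namely the map from $F_0$ that sends $v_0\mapsto v_{\ell-1}$ and $v_\ell\mapsto v_1$ and fixes all other nodes. So $\nu(K,e)$ is a positive multiple of $a_{F_0}\ne0$. This contradicts (4).

**Step 4: $\ell\le5$.** Suppose that $\ell\ge6$. Let $K$ be a cycle of length $\ell-3\ge3$ through a node $p$, together with a pendant path $p,q,x$.

If a fold uses $qx$ twice, then some path of its tree has an image beginning with $x,q,p$ and ending with $p,q,x$. So the fold also uses $pq$ at least twice. Therefore $\nu(K,pq)-\nu(K,qx)$ is the total weight of the folds that use $qx$ once and $pq$ at least twice.

The tree of such a fold contains a path whose image begins with $x,q,p$ and later repeats $pq$. This path has length at least $3+(\ell-3)=\ell$. By Step 3, the tree is $P_\ell$.

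One such fold is the walk that starts $x,q,p$, goes around the cycle and ends at $q$. So $\nu(K,pq)-\nu(K,qx)$ is a positive multiple of $a_{P_\ell}$, which is nonzero by Step 3. This again contradicts (4).

**Step 5: subtracting the known solutions.** On forests, $H_4$ counts copies of $P_5$ and $Y$, and $H_3$ counts copies of $P_4$. By Section A.1, subtracting multiples of them keeps the depth finite.

Subtract $\beta H_4$ to make $a_{P_5}=0$, and then $\alpha H_3$ to make $a_{P_4}=0$. Steps 3 and 4, applied to the new energy, show that all trees with nonzero coefficient now have diameter at most three.

Such a tree is an edge, a star $K_{1,k}$ with $k\geq 2$, or a double star $S_{k,m}$ with $k,m\ge1$ leaves at its two centers. For $i,j\ge1$, define
$$g(i,j)=a_{K_2}+\sum_{k\ge2}a_{K_{1,k}}\left[\frac1i\binom ik+\frac1j\binom jk\right]+\sum_{k,m\ge1}a_{S_{k,m}}\binom{i-1}k\binom{j-1}m.\tag{5}$$
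The remaining energy agrees with $\sum_{uv\in E}g(d_u,d_v)$ on every forest. Their difference has a score of finite depth, and all its tree coefficients vanish. By (3) that score is zero, so the difference is zero. ∎

## B Proof of Theorem 3.3

The results of Hu et al. quoted in Section 2.2 give $\mathcal M(\text{1-WL})=\mathcal M(\text{2-WL}_L)\subseteq\mathcal M(\text{2-WL})$.

Let $H\in\mathcal M(\text{2-WL})$, and take two 1-WL-indistinguishable queries. Regard both as queries in the disjoint union of their graphs. This does not change $\partial H$, because the motifs are connected.

In the union, color each pair by its equality and adjacency type and by the stable 1-WL colors of its ends. This coloring is stable under 2-WL, since the 1-WL color of a node determines how many neighbors and non-neighbors it has of each color. The two queries receive the same color, so their scores agree. Thus $H\in\mathcal M(\text{1-WL})$.

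Next, let $H\in\mathcal M(\text{1-WL})$ have motifs with at most $k$ nodes. Every finite graph has finite covers of arbitrarily large girth. Given $(G,p,q)$, take two disjoint copies of a cover of $G$ with girth greater than $2k+1$. Choose a lift of $p$ in one copy and a lift of $q$ in the other.

The new query is 1-WL-indistinguishable from the old one. Its score counts motifs through the central edge of $U_k(G,p,q)$. Hence $\partial H$ has depth at most $k$, and Theorem 3.1 applies. Since $H$, $H_3$ and $H_4$ are motif models, only finitely many coefficients in (5) are nonzero. So $g$ is a polynomial.

Conversely, for polynomial $g$, the first term of (2) is a finite combination of homomorphism counts of trees of diameter at most three. So (2) is a motif model, and it lies in $\mathcal M(\text{1-WL})$ by Theorem 3.1. ∎

## C Proofs of Theorem 4.1 and Theorem 4.2

**Lemma C.1.** *A connected graph $F$ has no edge that is node-disjoint from a cycle if and only if it is a tree, a sun, a two-hub graph or $K_4$.*

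*Proof.* The listed graphs have the property. Conversely, a graph with the property and at most one cycle is a tree or a sun.

Suppose that $F$ has two cycles. They share at least two nodes, since otherwise an edge of one avoids the other. So $F$ has nodes $u,v$ joined by three internally disjoint paths. Each path has length at most two, since an inner edge would avoid the cycle formed by the other two. If every edge meets $\{u,v\}$, then $F$ is a two-hub graph. Otherwise, let $f$ be an edge avoiding $u$ and $v$.

If the three paths have middle nodes $x,y,z$, then $f$ meets all three 4-cycles that they form. So, say, $f=xy$. The edge $vz$ then avoids the triangle $uxy$, a contradiction.

Otherwise the paths are $uv$, $uxv$ and $uyv$. Then $f=xy$, and we obtain a $K_4$. Any further edge would avoid one of its triangles, so $F=K_4$. ∎

### C.1 The tests are optimal for the listed models

Let $e_v$ be the indicator vector of $v$, let $b=e_p+e_q$, and let $A'$ be the adjacency matrix of $G+pq$. Fix a labeled test. Call a vector $z$, defined for each query, *computable* if $z_v$ is a fixed function of the colors of $v$, $p$ and $q$.

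Computable vectors are closed under entrywise operations and under multiplication by $A$. Their entries at $p$ and $q$ agree on indistinguishable queries.

**Ordered labeling.** Here $e_p$ and $e_q$ are computable. Let $F$ be as in Lemma C.1. The score $\partial\hom(F,\cdot)$ counts the homomorphisms $F\to G+pq$ that use $pq$. Group them by the preimages $R_p$ and $R_q$ of the two targets.

The set $R_p\cup R_q$ contains both ends of an edge, so $F-R_p-R_q$ is a forest. The size of a group is a product over the trees of this forest. Each factor counts homomorphisms of a tree into $G-p-q$, with certain nodes required to land in $N(p)$ or $N(q)$.

Since $F$ is connected, each tree has such a node, say one required to land in $N(p)$. Root the tree there. The vector $z$ of rooted counts is built from $\mathbf 1-b$, $Ae_p$ and $Ae_q$ by entrywise products and multiplication by $A$. The factor equals $(Az)_p$, which proves optimality.

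**0/1 labeling.** Here $b$ is computable. Computable vectors are also closed under $A'$, because
$$A'z=Az+(z_p+z_q)\,b-b\odot z,$$
where $\odot$ is the entrywise product.

For a tree $F$, order its edges. Group the homomorphisms that use $pq$ by the first edge sent to $pq$ and its orientation. Deleting this edge leaves two trees rooted at $p$ and $q$, in which earlier edges are counted with $A$ and later edges with $A'$. So each group has size $z_pz'_q$ for computable vectors $z,z'$.

For $Q=D+A$, the difference $\operatorname{tr}(Q+bb^\top)^k-\operatorname{tr}Q^k$ is a polynomial in the numbers $b^\top Q^jb=(Q^jb)_p+(Q^jb)_q$. Each $Q^jb$ is computable.

The set $I$ of common neighbors is $\{v:(Ab)_v=2\}$. It lies in $N(p)$, so the test determines the sum over $I$ of any computable vector. Inserting $pq$ creates $|I|$ triangles, $\binom{|I|}2+\sum_{c\in I}(A^2b)_c$ diamonds and $\frac12\sum_{c\in I}(A\mathbf 1_I)_c$ copies of $K_4$. These determine the changes in the homomorphism counts of the diamond and of $K_4$.

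Distance labeling refines 0/1 labeling, so it is optimal for the same models.

### C.2 Constraints on the largest motifs

Let $H=\sum_Ka_K\operatorname{sub}(K,\cdot)$ be a motif model whose motifs have at most $k$ nodes. Put $a_K=0$ for disconnected $K$.

Let $B$ be a $k$-node graph with a distinguished edge $pq$, and let $X=B-p-q$. For $Z\subseteq V(X)$, form $B^Z$ by exchanging adjacency to $p$ with adjacency to $q$ at every node of $Z$. Write $B^x$ for $B^{\{x\}}$. Define
$$\bar a(B)=\sum_{Z}a_{B^Z},$$
where $Z$ ranges over the unions of components of $X$.

**Lemma C.2.**

1. *If any of the three labeled tests is optimal for $H$, and $X$ contains a cycle, then $a_B=0$.*
2. *If distance labeling is optimal for $H$, then $\bar a(B)=\bar a(B^x)$ for every node $x$ of $X$.*

*Proof.* Both parts use the following construction. Replace each node $x$ of $X$ by two independent sets $V_{x,0}$ and $V_{x,1}$, each of size $m_x\ge1$, and call their union $V_x$. For each edge $xy$ of $X$ and each $i$, join $V_{x,i}$ completely to $V_{y,i}$. Add nonadjacent targets $p,q$, whose adjacencies to these sets are specified below. Finally, add a node $w$ adjacent to all other nodes.

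Because of $w$, the distance from a non-target node to a target is 1 or 2. Its distance label therefore depends only on how many targets it is adjacent to.

The score of this query is a polynomial in the $m_x$. Indeed, the subgraphs with $j_{x,i}$ nodes in $V_{x,i}$ contribute a constant multiple of $\prod_{x,i}\binom{m_x}{j_{x,i}}$. A motif through $pq$ has at most $k-2$ other nodes. So the coefficient of $\prod_xm_x$ comes only from subgraphs that have exactly one node in each $V_x$ and avoid $w$. We call it the *mixed coefficient*.

*Part 1.* Take a counterexample $B$ with the fewest edges. Attach all of $V_x$ to the targets as $x$ is attached in $B$. Form a second graph by choosing one edge $xy$ on a cycle of $X$ and joining $V_{x,i}$ to $V_{y,1-i}$ instead of $V_{y,i}$.

In both graphs, the cells $\{p\},\{q\},\{w\}$ and the $V_x$ form an equitable partition: the number of neighbors of a node in any cell depends only on its own cell. These numbers and the labels are the same in the two graphs. So the queries are indistinguishable for all $m_x$, and their mixed coefficients agree.

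Each mixed coefficient is a sum over the spanning subgraphs $K$ of $B$ that contain $pq$. The term for $K$ is $a_K$ times the number of ways to choose an index $i$ at each node of $X$ so that all edges of $K-p-q$ are present.

If $K-p-q$ is a forest with $c$ components, this number is $2^c$ in both graphs. By minimality, the only other $K$ with $a_K\ne0$ is $B$. For $K=B$, the number is positive in the first graph and zero in the second. This is a contradiction.

*Part 2.* Attach $V_{y,0}$ to the targets as $y$ is attached in $B$, and attach $V_{y,1}$ with $p$ and $q$ exchanged. Call the result $G_B$.

The cells $\{p,q\},\{w\}$ and the $V_y$ form an equitable partition. If $y$ is adjacent to $j$ targets in $B$, then each node of $V_y$ is adjacent to $j$ targets, and each target has $jm_y$ neighbors in $V_y$. These numbers are the same for $B$ and $B^x$. So distance labeling cannot distinguish the queries in $G_B$ and $G_{B^x}$.

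Choose one node in each $V_y$, and let $Z$ be the set of $y$ whose chosen node has index 1. The subgraphs through $pq$ that span these nodes and the targets are exactly the graphs $K^Z$, where $K$ is a spanning subgraph of $B$ containing $pq$ and $Z$ is a union of components of $K-p-q$.

The mixed coefficient of $G_B$ is therefore $\sum_K\bar a(K)$. That of $G_{B^x}$ is $\sum_K\bar a(K^x)$, over the same graphs $K$. These sums agree for every $B$, and induction on the number of edges gives the claim. ∎

### C.3 There are no other models

**Proof of Theorem 4.1.** Expand $H\in\mathcal M(\text{ordered})$ in homomorphism counts. Subtract the terms listed in the theorem, which is allowed by Section C.1. If anything remains, let $B$ be a remaining graph with the most nodes. Then $a_B\ne0$ by (1). By Lemma C.1, $B$ has an edge disjoint from a cycle. This contradicts Lemma C.2(1). ∎

**Proof of Theorem 4.2.** Expanding $\operatorname{tr}(D+A)^j$ into words in $A$ and $D$ shows that, for $j\ge3$, it is the homomorphism count of the $j$-cycle plus homomorphism counts of trees and of suns with leaves.

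Let $H\in\mathcal M(\text{distance})$. After subtracting listed models, we may assume that its homomorphism expansion contains no tree, cycle, diamond or $K_4$. Suppose that $H\neq0$, and let $k$ be the largest number of nodes in this expansion.

By (1), Lemma C.1 and Lemma C.2(1), some $k$-node graph $B$ has $a_B\ne0$, and every such graph is of one of three kinds. For each kind we choose an edge $pq$ and a node $x$.

- **A two-hub graph whose hubs $p,u$ have at least three common neighbors $q,x,y$.** In $B^x$, the edge $py$ is disjoint from the triangle $qxu$.
- **A diamond with at least one leaf, all leaves being at its hubs $p,u$.** Let $x,y$ be the common neighbors of the hubs, and let $q$ be a leaf, say at $p$. In $B^x$, the edge $qx$ is disjoint from the triangle $puy$.
- **A sun with a leaf.** Choose $B$ with the longest cycle among the $k$-node suns with nonzero coefficient. Let $q$ be a leaf at $p$, and let $x$ be a neighbor of $p$ on the cycle. Then $B^x$ has exactly one cycle, which is longer than that of $B$.

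In each case, $B-p-q$ consists of one component containing $x$, together with isolated nodes that are leaves at $p$. Also, $B$ has a cycle that avoids $q$.

Up to exchanging the names $p$ and $q$, each graph in the sum $\bar a(B)$ is thus $B$ with some leaves moved from $p$ to $q$. If any leaf is moved, its edge avoids that cycle, and the coefficient is zero by Lemma C.2(1). Only $Z=\emptyset$ and $Z=V(X)$ remain, so $\bar a(B)=2a_B$.

Likewise, each graph in the sum $\bar a(B^x)$ is isomorphic to $B^x$ with some leaves moved. In the first two cases it has an edge disjoint from a cycle. In the third case it has such an edge or is a sun with a longer cycle. Its coefficient is zero in every case, so $\bar a(B^x)=0$.

Lemma C.2(2) now gives $a_B=0$, a contradiction. ∎

## D Proof of Theorem 4.3

In either Folklore test, the colors of a pair $(u,v)$ determine $(A^j)_{uv}$, $(A^j)_{uu}$ and $(A^j\mathbf 1)_u$, and likewise with $u$ and $v$ exchanged. This follows by induction on $j$. The three quantities are the sums over $w\in N(u)$ of $(A^{j-1})_{wv}$, $(A^{j-1})_{uw}$ and $(A^{j-1}\mathbf 1)_w$, respectively. Below, primes denote values in $G+pq$, and $b$ and $I$ are as in Appendix C.

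**Part 1.** The energy is $\tau^\top y$, where $\tau_v=(A^3)_{vv}$ and $y=A^2\mathbf 1$. We have
$$y'-y=Ab+(d_q+1)e_p+(d_p+1)e_q,\qquad \tau'-\tau=2\cdot\mathbf 1_I+2|I|\,b.\tag{6}$$
The score $\tau^\top(y'-y)+(\tau'-\tau)^\top y'$ is therefore a sum, over the targets and their neighbors, of quantities that 2-FWL$_L$ determines. The last edge of the pendant path avoids the triangle, so Lemma C.2(1) excludes the labeled tests.

**Part 2.** The energy is the homomorphism count of the tree formed by four paths of length three with a common end. Substituting $A'=A+e_pe_q^\top+e_qe_p^\top$ shows that $(A'^3\mathbf 1)_v$ is determined by the colors of $(p,v)$, $(v,q)$ and $(p,q)$. Summing over $v$ shows that 2-FWL is optimal.

For the local test we use a parity gadget of Cai et al. (1992). Take eight *literal* nodes $(i,\varepsilon)$, with $i\in[4]$ and $\varepsilon\in\{0,1\}$. For each $z\in\{0,1\}^4$ of even weight, add a node $u_z$ adjacent to the four literals $(i,z_i)$. For each $s\in\{0,1\}^2$, add a node $p_s$ adjacent to $(1,s_1),(2,s_2)$ and a node $q_s$ adjacent to $(3,s_1),(4,s_2)$.

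The even-weight vectors act on this graph by translation. Partition the ordered pairs into orbits. Then merge all pairs $(p_s,q_t)$ into one class, and all pairs $(q_t,p_s)$ into another.

This partition is stable under 2-FWL$_L$. An orbit cannot be split, so only the merged classes need checking. Their pairs aggregate over four literals, one for each $i$. Each pair consisting of a literal and a target involves at most three coordinates, and the group realizes every translation of three coordinates. So the orbits seen do not depend on $s$ and $t$. In particular, $(p_{00},q_{00})$ and $(p_{00},q_{01})$ are indistinguishable.

After inserting $p_sq_t$, the value of $A'^3\mathbf 1$ at $u_z$ is 80 plus the number of coordinates in which $z$ agrees with $(s,t)$. For the first link, these values are 80, 84 and six copies of 82. For the second, they are four copies each of 81 and 83. The sums of fourth powers differ by 24.

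The values at the other nodes correspond under flipping the fourth coordinate. This is because every literal has four neighbors $u_z$, and in both graphs every $u_z$ has degree 4 and $(A'^2\mathbf 1)_{u_z}=24$. Hence the two scores differ.

**Part 3.** As in Appendix C of Hu et al. (2022), we use the two strongly regular graphs with parameters $(16,6,2,2)$. Both have node set $\mathbb Z_4^2$. In the rook's graph, two nodes are adjacent if they share a coordinate. In the Shrikhande graph, they are adjacent if their difference is $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$.

Take $p=(1,0)$ and $q=(0,1)$ in both. Strong regularity makes the two queries 2-FWL-indistinguishable. The common neighbors are $(0,0)$ and $(1,1)$, which are adjacent only in the Shrikhande graph. So inserting $pq$ creates a $K_4$ only there.

In both graphs $y=A^2\mathbf 1$ is constantly 36. By (6), $y'$ equals 38 at the common neighbors and lies in $\{36,37,43\}$ elsewhere. Choose a polynomial $f$ with $f(38)=1$ and $f(36)=f(37)=f(43)=0$. The energy $\sum_{uv\in E}f(y_u)f(y_v)$ is a finite combination of homomorphism counts of trees, and its scores on the two queries are 0 and 1. So 2-FWL is not optimal for at least one of these trees. ∎
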